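\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On recovering a control system on a temporal tree\\ from one Weyl function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The problem of bringing a system with aftereffect to rest at the least cost goes back to N.\,N.~Krasovskii \cite{Kras} and, for equations of neutral type, to A.\,L.~Skubachevskii \cite{Skub}. S.\,A.~Buterin \cite{But1,But2} carried it over to temporal trees, whose branches are alternative scenarios of the future. In \cite{But3} he treated the equation
\begin{equation}\label{1}
y'(t)+by(t)=u(t),
\end{equation}
where $b$ is a bounded random process with discrete time and countably many states. The tree is then infinite. The optimal trajectory is described by a self-adjoint operator on it, with the transition probabilities entering the Kirchhoff-type conditions.

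Here we ask the opposite question: how much of the process $b$ can be read off from the cost of damping? To obtain a function rather than a number, we add to the energy the term $\mu|y|^2$ with a constant $\mu$. The minimal cost $E(\mu)$ is then the Weyl function of the operator from \cite{But3} at the root, which is the only boundary vertex common to all scenarios.

This is far less information than inverse problems on trees usually require. General potentials on a finite tree are recovered from data at all boundary vertices, or at all but one \cite{Bel,BW,Yur}. The spectrum determines a finite simple graph with zero potential if the lengths of \emph{all} its edges are rationally independent \cite{GS,KN}, whereas in a temporal tree all edges of one tier have the same length. For equilateral trees with the same symmetric potential on every edge, Pivovarchik \cite{Piv} expanded the data at the root in a branched continued fraction and proved that they determine the shape of a tree of depth two. In general the shape is not determined \cite{PP}. In those works neither the potentials nor the weights are unknown. For random Schr\"odinger operators in a domain, C\^arstea \cite{Car} showed that the expected Dirichlet-to-Neumann map need not determine even the mean potential. He recovered the law in certain finite-dimensional models from the averaged interior Green operator.

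In this note the horizon is finite, the switching times are known, and the values of $b$ at different times may depend on each other arbitrarily. If the intervals between switchings are rationally independent, the single function $E$ determines every finite or countable temporal tree up to an explicit equivalence, which cannot be avoided. In particular, it determines the law of every bounded nonnegative process with countably many states. For unit intervals, the main setting of \cite{But3}, the corresponding statement about finite trees is true up to three tiers and false from four tiers on. Nevertheless, for unit intervals, any number of tiers and finitely many states with distinct $|\mathrm{Re}\,b|$, almost every law is determined by $E$ among all laws on these states.

\medskip
Let $\mathcal T$ be a rooted tree with at most countably many edges $e_j$, arranged in $T\ge2$ tiers. The first tier is the single edge $e_1$. An edge $e_j$ of tier $n<T$ is followed by a nonempty set of edges $e_\nu$, $\nu\in V_j$, of tier $n+1$, which we call siblings. They have transition probabilities $p_\nu>0$ with $\sum_{\nu\in V_j}p_\nu=1$. Put $\alpha_1=1$ and $\alpha_\nu=p_\nu\alpha_j$. An edge of tier $n$ has length $l_j=\tau_n>0$ and carries a coefficient $b_j\in\mathbb C$, where $\sup|b_j|<\infty$. A scenario is a path from the root to the end of an edge of tier $T$.

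For $\mu\ge0$ put
\begin{equation}\label{2}
E(\mu):=\min\sum_j\alpha_j\int_0^{l_j}\bigl(|y_j'+b_jy_j|^2+\mu|y_j|^2\bigr)\,dt,
\end{equation}
where $y_j\in W_2^1[0,l_j]$, $y_1(0)=1$, $y_\nu(0)=y_j(l_j)$ for $\nu\in V_j$, and $y_j(l_j)=0$ on the last tier. Thus $E(0)$ is the least expected energy needed to steer (\ref{1}) from $1$ to $0$. The minimizer solves the boundary value problem of \cite{But3} with spectral parameter $-\mu$, and $E=-y_1'(0)-b_1$. This is the sense in which $E$ is a Weyl function.

From now on $\mu>0$. Denote
$$
a_j:=\mathrm{Re}\,b_j,\quad q_j:=a_j^2,\quad \beta_j:=a_j-\sum_{\nu\in V_j}p_\nu a_\nu,
$$
$$
\kappa_j:=\sqrt{\mu+q_j},\quad x_j:=\kappa_j\coth\kappa_jl_j,\quad d_j:=x_j^2-\mu-q_j.
$$

\begin{lemma}\label{L1}
One has $E=m_1-a_1$, where $m_j=x_j$ on the last tier, while on the other tiers
\begin{equation}\label{3}
m_j=x_j-\frac{d_j}{x_j+h_j}=a_j+\frac{(x_j-a_j)(h_j-a_j)+\mu}{x_j+h_j},\qquad
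h_j=\beta_j+\sum_{\nu\in V_j}p_\nu m_\nu\ge a_j.
\end{equation}
\end{lemma}

\begin{proof}
Multiplication of $y$ by $\exp(i\int_0^t\mathrm{Im}\,b)$ along each scenario preserves the constraints and replaces $b_j$ in (\ref{2}) by $a_j$. The integral over $e_j$ with $y_j(0)=1$ and $y_j(l_j)=\zeta$ then has the least value
$$
x_j-a_j-2\sqrt{d_j}\,\mathrm{Re}\,\zeta+(x_j+a_j)|\zeta|^2.
$$
Let $c_j$ be the minimum (\ref{2}) for the subtree beginning with $e_j$. Taking $\zeta=0$, we get $0\le c_j\le x_j-a_j$, with equality on the right for the last tier. On the other tiers, add $|\zeta|^2\sum p_\nu c_\nu$ and minimize over $\zeta$. This gives (\ref{3}) for $m_j:=c_j+a_j$.
\end{proof}

Lemma~\ref{L1} shows what cannot be recovered. The imaginary parts of $b_j$ do not enter $E$, the signs of $a_j$ for $j\ne1$ enter only through the numbers $\beta$, and a subtree may be split into identical copies. Accordingly, define the \emph{type} $\mathbf t_j$ of an edge as $q_j$ on the last tier and as
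$$
\mathbf t_j:=\Bigl(q_j,\ \beta_j,\ \sum_{\nu\in V_j}p_\nu\delta_{\mathbf t_\nu}\Bigr)
$$
on the others, where $\delta$ is the unit point mass. This is a nested distribution in the sense of Pflug \cite{Pfl}.

Along with $\mathcal T$, consider a tree $\tilde{\mathcal T}$ with the same $T$ and $\tau_n$, and mark its objects with a tilde. Call the trees \emph{equivalent} if $a_1=\tilde a_1$ and $\mathbf t_1=\tilde{\mathbf t}_1$. By (\ref{3}), the type determines $m_j$, so equivalent trees have the same $E$. They also have the same joint law of the successive values of $|\mathrm{Re}\,b|$. If in both trees all $b_j\ge0$ and siblings carry different coefficients, equivalence means that the trees coincide, together with all $b_j$ and $p_j$, up to numbering.

\begin{theorem}\label{T1}
Let $\tau_2,\ldots,\tau_T$ be linearly independent over $\mathbb Q$. Then $E=\tilde E$ on an unbounded set of values of $\mu$ if and only if $\mathcal T$ and $\tilde{\mathcal T}$ are equivalent.
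\end{theorem}

The next two theorems concern unit lengths. Fix $b_1$ and a set of states $\Theta=\{\theta_1,\ldots,\theta_r\}\subset\mathbb C$, $r\ge2$. A probability law $P$ on $\Theta^{T-1}$ defines the tree $\mathcal T_P$ of its realizations of positive probability, and hence a function $E_P$.

\begin{theorem}\label{T2}
Let all $\tau_n=1$, and let the numbers $|\mathrm{Re}\,\theta_l|$ be pairwise distinct. There is a polynomial $W$ in the probabilities $P(\omega)$, $\omega\in\Theta^{T-1}$, which does not vanish identically on the set of product laws and has the following property. If $W(P)\ne0$ and $\tilde P$ is any law on $\Theta^{T-1}$ with $E_{\tilde P}\equiv E_P$, then $\tilde P=P$.
\end{theorem}

Thus the possible exceptions have Lebesgue measure zero among all laws. The same holds among time-inhomogeneous Markov chains and among sequences of independent, not necessarily identically distributed, variables.

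\begin{theorem}\label{T3}
Let all $\tau_n=1$, and let both trees be finite. Suppose that $T\le3$, or that along each scenario of $\mathcal T$ the values of $|\mathrm{Re}\,b|$ on tiers $2,\ldots,T$ are pairwise distinct. Then $E\equiv\tilde E$ implies that the trees are equivalent. On the other hand, for every $T\ge4$ there are finite trees with $E\equiv\tilde E$ and different laws of $|\mathrm{Re}\,b|$.
\end{theorem}

\medskip
We turn to the proofs. Functions of $\mu$ are identified if they agree for all large $\mu$. By (\ref{3}),
\begin{equation}\label{4}
m_j-\kappa_j=(x_j-\kappa_j)\,\frac{h_j-\kappa_j}{x_j+h_j},
\end{equation}
and the fraction is bounded as $\mu\to\infty$, because $h_j\ge a_j$. Hence on every tier $m_j-\kappa_j$ is exponentially small in $\sqrt\mu$, uniformly in $j$. Therefore $m_j$ determines $q_j$ and then, since $d_j\ne0$, also $h_j$. Likewise, if $E=\tilde E$ on an unbounded set, then $a_1=\lim(\sqrt\mu-E)=\tilde a_1$, and $h_1=\tilde h_1$ on that set. What remains is to split the sum $h_j$ into its terms.

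\begin{lemma}\label{L2}
Let $a_1=\tilde a_1$ and $h_1=\tilde h_1$. Suppose that for each $n\ge2$ the following holds.
\begin{itemize}
\item[\rm(F)] If $m_i$ are pairwise distinct functions belonging to edges of tier $n$ of either tree, $\sum|\gamma_i|<\infty$, and $\sum\gamma_im_i$ is constant, then all $\gamma_i=0$.
\end{itemize}
Then the trees are equivalent.
\end{lemma}

\begin{proof}
We show by descending induction on $n$ that two edges of tier $n$ with the same $m$ have the same type. They have the same $q$, which settles $n=T$. For $n<T$ they also have the same $h$. Collect equal terms in the two sums for $h$. By (F), each function $m_\nu$ has the same total weight in both, so the constants $\beta$ agree. By the induction hypothesis, the distributions of types agree too. It remains to note that $m_1=\tilde m_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Only the ``only if'' part needs proof. Put $\varepsilon=\mu^{-1/2}$ and $w_n(\varepsilon)=e^{-2\tau_n/\varepsilon}$, and write $w=(w_2,\ldots,w_T)$, $\tau=(\tau_2,\ldots,\tau_T)$. We use the following fact.
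\begin{itemize}
\item[$(*)$] If $F(\varepsilon,w)$ is holomorphic near the origin and $F(\varepsilon,w(\varepsilon))=0$ along a sequence $\varepsilon\to+0$, then $F\equiv0$.
\end{itemize}
Indeed, let $F=\sum F_{\mathbf k}(\varepsilon)w^{\mathbf k}\not\equiv0$. The numbers $\mathbf k\cdot\tau$ are distinct and have no finite accumulation point. Let $\lambda$ be the least of them with $F_{\mathbf k}\not\equiv0$. By Cauchy's estimates, the remaining terms contribute $O(e^{-2\lambda'/\varepsilon})$ with $\lambda'>\lambda$. Hence $F(\varepsilon,w(\varepsilon))\sim C\varepsilon^se^{-2\lambda/\varepsilon}$ for some $C\ne0$ and $s\ge0$, which proves $(*)$.

Regard $\varepsilon$ and $w$ as independent variables. For an edge of tier $n\ge2$ put
$$
K_j=\sqrt{1+\varepsilon^2q_j},\qquad Z_j=\exp\frac{2\tau_n(1-K_j)}{\varepsilon},\qquad
M_j=K_j\,\frac{1+w_nR_j}{1-w_nR_j},
$$
where $R_j=Z_j$ for $n=T$, and otherwise
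$$
R_j=Z_j\,\frac{H_j-K_j}{H_j+K_j},\qquad H_j=\varepsilon\beta_j+\sum_{\nu\in V_j}p_\nu M_\nu.
$$
The last formula also defines $H_1$. The functions $K_j$ and $Z_j$ are holomorphic and tend to $1$ as $\varepsilon\to0$, uniformly in $j$. By descending induction, all the functions above are holomorphic in one small polydisc, are real at its real points, and satisfy $|M_j-1|\le1/4$ and $|R_j|\le2$ there. Note that $R_j$ does not depend on $w_n$. Since $e^{-2\kappa_j\tau_n}=w_n(\varepsilon)Z_j$, formula (\ref{3}) gives $\varepsilon m_j=M_j$ and $\varepsilon h_j=H_j$ for $w=w(\varepsilon)$.

By $(*)$ we have $H_1\equiv\tilde H_1$, so $h_1=\tilde h_1$ for all large $\mu$, and it suffices to verify (F). Let $\sum\gamma_im_i=\gamma$. By $(*)$, $\sum\gamma_iM_i\equiv\gamma\varepsilon$. Expand this identity in powers of $w_n$. The constant term reads $\sum\gamma_iK_i=\gamma\varepsilon$, and $\gamma=0$ because the $K_i$ are even. Thus
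$$
\sum_i\gamma_iK_iR_i^s\equiv0,\qquad s=0,1,2,\ldots
$$
At each real point of the polydisc, the finite measure $\sum\gamma_iK_i\delta_{R_i}$ on $[-2,2]$ has zero moments, so it is zero.

Divide the indices into classes $I$ on which the function $R_i$ is the same. There are at most countably many classes, so at almost every real point different classes give different values of $R_i$. Consequently $\sum_{i\in I}\gamma_iK_i\equiv0$ for every $I$. Expanding in powers of $\varepsilon^2$, we see that all moments of the compactly supported measure $\sum_{i\in I}\gamma_i\delta_{q_i}$ vanish. The $q_i$, $i\in I$, are pairwise distinct, since $q_i$ and $R_i$ determine $m_i$. Hence all $\gamma_i=0$.
\end{proof}

\medskip
Now let all $\tau_n=1$, and let the trees be finite. The tiers can no longer be separated by their lengths, but the values of $q_j$ can be separated. The distinct functions among the $\kappa_j$ have different branch points, so together with $1$ they are linearly independent over $\mathbb C(\mu)$.

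Ax's theorem \cite{Ax} states that if analytic functions $f_1,\ldots,f_k$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\ldots,f_k,e^{f_1},\ldots,e^{f_k})$ has transcendence degree at least $k+1$ over $\mathbb C$. Applied to the functions $2\kappa_j$, it shows that $\mu$ and the distinct functions among the $x_j$ are algebraically independent. We therefore treat them as independent variables $\mu$ and $x$, where $x$ has one component for each value of $q_j$ in either tree. Relations between the $m_j$ and $h_j$ become identities between rational functions.

Consider the region $\Omega$ where $\mu>0$ and all $x_j\ge\kappa_j$. Descending induction in (\ref{3}) gives
\begin{equation}\label{5}
x_j+h_j>0,\quad a_j<m_j\le x_j\quad\text{in }\Omega;\qquad m_j=\kappa_j\quad\text{at the points of $\Omega$ with }x_j=\kappa_j.
\end{equation}

\begin{lemma}\label{L3}
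Let $S=\sum\gamma_im_i$ be a finite combination over edges of tiers less than $T$. If $S\in\mathbb C(\mu)[x]$, then
\begin{equation}\label{6}
\sum_i\frac{\gamma_id_i}{x_i+h_i}=0.
\end{equation}
If, in addition, the $q_i$ are pairwise distinct, then all $\gamma_i=0$.
\end{lemma}

\begin{proof}
By (\ref{5}), $|S|\le\sum|\gamma_i|x_i$ in $\Omega$, so $S$ has degree at most one in $x$. The difference $S-\sum\gamma_ix_i$ vanishes when all $x_j=\kappa_j$. By the linear independence noted above it is zero, which is (\ref{6}). For the last assertion, evaluate (\ref{6}) at a point of $\Omega$ where only one component of $x$ exceeds the corresponding $\kappa$.
\end{proof}

To prove Theorem~\ref{T2}, we show that the denominators of the $m_j$ are in general irreducible. Irreducibility of secular polynomials is a known tool for quantum graphs when each edge has its own variable (see \cite{Alon}). Here there are only $r+1$ variables, however large the tree is.

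Put $D_j=1$ on the last tier, and on tiers $n=2,\ldots,T-1$ put
\begin{equation}\label{7}
\Pi_j:=\prod_{\nu\in V_j}D_\nu,\qquad D_j:=(x_j+h_j)\Pi_j,\qquad\text{so that}\quad m_j=x_j-\frac{d_j\Pi_j}{D_j}.
\end{equation}
These are polynomials in $x$, $\mu$ and the transition probabilities. We allow the latter to be arbitrary complex numbers with sum $1$ at each vertex. Assign degree $1$ to each component of $x$ and degree $2$ to $\mu$. By induction, $\deg D_j\le N_j$, where $N_j$ is the number of edges of tiers less than $T$ in the subtree beginning with $e_j$.

For a nonzero polynomial $G$, let $G^0(\xi)$ be its homogeneous part of highest degree, evaluated at $\mu=-1$ with all components of $x$ equal to $\xi$. The map $G\mapsto G^0$ is multiplicative. The part of degree $N_j$ of $D_j$ is obtained by putting all $q$ and $\beta$ equal to zero in the recursion. For $\xi=\cot s$ and $k=T-n+1$, the recursion then gives
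$$
m_j=\cot ks,\qquad x_j+h_j=\frac{\sin ks}{\sin s\,\sin(k-1)s}.
$$
Hence $\deg D_j=N_j$, and the nonzero polynomial $D_j^0$ \emph{does not depend on the probabilities and has a simple root at $\cot(\pi/k)$}. This number is not a root of $(d_j\Pi_j)^0$, so
\begin{equation}\label{8}
D_j\ \text{does not divide}\ d_j\Pi_j.
\end{equation}

Consider the full tree, in which all $r$ states occur at every vertex. Siblings have the same $D^0$, so their polynomials $D_\nu$ are proportional only if they are equal. Together with (\ref{7}) and (\ref{8}), this gives the following.
\begin{itemize}
\item[$(**)$] If the $D_\nu$, $\nu\in V_j$, are irreducible and distinct, and all $p_\nu\ne0$, then $\prod_{\nu\in V_j}D_\nu$ is the denominator of $h_j$ in lowest terms.
\end{itemize}

\begin{lemma}\label{L4}
Under the assumptions of Theorem~\ref{T2}, let the transition probabilities in the full tree depend only on the tier and the new state. Regard them as indeterminates $p$, with $r-1$ of them for each tier. Then on tiers $2,\ldots,T-1$ the polynomials $D_j$ are irreducible over the algebraic closure of $\mathbb C(p)$, and those of siblings are distinct.
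\end{lemma}

\begin{proof}
Within one tier, $g:=h_\nu-a_\nu$ and $\Pi:=\Pi_\nu$ do not depend on $\nu$. So the polynomials $D_\nu=(x_\nu+a_\nu+g)\Pi$ of siblings are distinct. Irreducibility is proved in three steps.

1) \emph{$D_j$ has no irreducible factor $G\in\mathbb C[x,\mu]$.} Choose two states and mark their quantities by one and two primes. Put $L=x'-a'-x''+a''$, and fix a complex point $(x,\mu)$ at which $Ld'\ne0$. Then every $h_i$ is a well-defined nonconstant rational function of $p$. On tier $T-1$ this follows from $L\ne0$. It passes to the preceding tier because $d'\ne0$ makes $m_\nu$ nonconstant for the first of the two states, and $m_\nu$ does not involve the probabilities of its own tier.

Thus $D_j$, a product of factors $x_i+h_i$, is not identically zero in $p$ at this point, and $G(x,\mu)\ne0$. It follows that $G$ divides $Ld'$, and in the same way $Ld''$. Since $d'$ and $d''$ are coprime, $G$ is proportional to $L$. But $L^0=0$, while $D_j^0\ne0$.

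2) \emph{$D_j$ is irreducible in $\mathbb C[p,x,\mu]$.} Use descending induction on the tier $n$. The total degree of $D_j$ in the probabilities $p_\nu$, $\nu\in V_j$, is at most one. So if $D_j$ is reducible, it has an irreducible factor $G$ free of them. Setting one $p_\nu$ equal to $1$ and the others to $0$, we find that for every $\nu\in V_j$ the factor $G$ divides
\begin{equation}\label{9}
Q_\nu\prod_{\sigma\in V_j\setminus\{\nu\}}D_\sigma,\qquad Q_\nu:=(A+m_\nu-a_\nu)D_\nu,\quad A:=x_j+a_j.
\end{equation}
For $n=T-1$ this is a nonzero polynomial free of $p$, which contradicts step~1.

Let $n<T-1$. The $D_\nu$ are irreducible and distinct, and $Q_\nu\equiv-d_\nu\Pi$ modulo $D_\nu$. By (\ref{8}), $D_\nu$ does not divide the product (\ref{9}). Hence $G$ is not proportional to any $D_\nu$, and so it divides every
$$
Q_\nu=(A+x_\nu-a_\nu)\,g\Pi+\bigl(A(x_\nu+a_\nu)+\mu\bigr)\Pi.
$$
The polynomials $g\Pi$ and $\Pi$ are coprime, either because $\Pi=1$ or by $(**)$. Therefore $G$ divides the determinant formed by their coefficients for the two chosen states. This determinant is free of $p$, and it is nonzero, since its coefficient of $\mu$ is $\pm L$. Again we contradict step~1.

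3) We finish with a form of the standard argument that uses a smooth rational point. By Gauss's lemma, $D_j$ is irreducible over $\mathbb C(p)$. Its irreducible factors $G_1,\ldots,G_s$ over the algebraic closure are therefore conjugate, up to scalars. Each $G_i^0$ divides $D_j^0\in\mathbb C[\xi]$, so its roots lie in $\mathbb C$ and are fixed by the conjugations. Thus all $G_i^0$ have the same roots. Since $D_j^0$ has a simple root, $s=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Among polynomials of a given degree $N$, reducibility is expressed by algebraic equations on the coefficients, and the same equations serve over every algebraically closed extension of $\mathbb C$. This is E.~Noether's theorem \cite{Noe}. It applies to our degree as well, because the products of polynomials of degrees at most $N'$ and $N-N'$ form the cone over an image of a product of two projective spaces.

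Consider the transition probabilities on the full tree for which, on tiers $2,\ldots,T-1$, some $D_j$ is reducible or two siblings have equal polynomials. They form an algebraic set. By Lemma~\ref{L4}, some polynomial vanishes on this set but not on all product laws. Express the transition probabilities in it through the $P(\omega)$, clear the denominators and multiply by $\prod_\omega P(\omega)$. Let $W$ be the result.

Let $W(P)\ne0$ and $E_{\tilde P}\equiv E_P$, so that $h_1=\tilde h_1$. Give the same index to edges of the two trees that have the same history. It suffices to show that $h_j=\tilde h_j$ implies, for all $\nu\in V_j$, that $p_\nu=\tilde p_\nu$ and, unless $e_\nu$ lies on the last tier, that $h_\nu=\tilde h_\nu$.

Put all $x_i=\kappa_i$ in $h_j=\tilde h_j$. By (\ref{5}), $\sum(p_\nu-\tilde p_\nu)\kappa_\nu$ is constant, where $\tilde p_\nu=0$ for absent edges. The $\kappa_\nu$ are distinct, so $\tilde p_\nu=p_\nu>0$ and
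\begin{equation}\label{10}
\sum_{\nu\in V_j}p_\nu m_\nu=\sum_{\nu\in V_j}p_\nu\tilde m_\nu.
\end{equation}
Suppose these edges are not on the last tier. By $(**)$, each of the $r$ irreducible polynomials $D_\nu$ divides some $\tilde D_{\sigma(\nu)}$. Since $\mathcal T_P$ is the full tree, $\deg\tilde D_{\sigma(\nu)}\le\deg D_\nu$. Hence the two polynomials are proportional, and $\sigma$ is a permutation of $V_j$.

The functions $p_\nu m_\nu-p_{\sigma(\nu)}\tilde m_{\sigma(\nu)}$ have pairwise coprime denominators, and by (\ref{10}) their sum is zero. So each of them is a polynomial. The last assertion of Lemma~\ref{L3} rules out $\sigma(\nu)\ne\nu$, and then (\ref{6}) gives $h_\nu=\tilde h_\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
First we show that the absence of repetitions passes from $\mathcal T$ to $\tilde{\mathcal T}$. Substitute $x_j=\sqrt\mu\,(1+2z_j)$, with one variable $z_j>0$ for each value of $q_j$, and let $\mu\to\infty$. By (\ref{4}), the limits $\hat m_j$ and $\hat h_j$ of $m_j/\sqrt\mu$ and $h_j/\sqrt\mu$ satisfy
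$$
\hat m_j-1=\frac{2z_j(\hat h_j-1)}{1+2z_j+\hat h_j},\qquad \hat h_j=\sum_{\nu\in V_j}p_\nu\hat m_\nu,
$$
with $\hat m_j-1=2z_j$ on the last tier. So the lowest homogeneous Taylor term of $(\hat h_1-1)/2$ is the expectation of the product of the $z_j$ over tiers $2,\ldots,T$ of a scenario. There are no repetitions exactly when all monomials of this polynomial are square-free, and this property depends only on $h_1$.

Now we verify (F). For $n=T$ it is clear. For $2\le n<T$, write $x_i+h_i=G_i/B_i$ in lowest terms in $\mathbb C(\mu)[x]$. We claim that $G_i$ is irreducible, and that $q_i$ and $G_i$ determine $m_i$, even if $G_i$ is known only up to a factor from $\mathbb C(\mu)$. If $T=3$, this holds because $x_i+h_i$ is affine in $x$, with coefficients of the variables summing to $2$. If there are no repetitions, $h_i$ does not contain $x_i$. Then $G_i=B_ix_i+B_ih_i$ has degree one in $x_i$ with coprime coefficients, and $B_i=\partial G_i/\partial x_i$. This proves the claim.

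In a relation $\sum\gamma_im_i=\gamma$, group the terms with proportional $G_i$. Different groups have coprime denominators, so the sum over each group lies in $\mathbb C(\mu)[x]$. Within a group the $q_i$ are distinct, and Lemma~\ref{L3} gives $\gamma_i=0$. By Lemma~\ref{L2} the trees are equivalent. The last assertion of the theorem is proved in Example~1.
\end{proof}

\medskip
\textsc{Example 1.} Let $T=4$, let all $\tau_n=1$, and let $\eta=\pm1$ with equal probabilities. Consider the processes whose successive values are
$$
b=(0,\ i\eta,\ \eta,\ 0),\qquad \tilde b=(0,\ 0,\ 0,\ \eta).
$$
In the first, a nonzero real part occurs on the third interval, and its sign is announced one step earlier. In the second, it occurs on the fourth interval without warning. Let $X$ and $Y$ be the functions $x_j$ for $q_j=0$ and $q_j=1$, respectively. On the second tier of the two trees, (\ref{3}) gives
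$$
h=\frac{(Y-\eta)X+\mu}{X+Y+\eta},\qquad m=\frac{X^2Y+2\mu X+\mu Y+\eta(\mu-X^2)}{X^2+2XY+\mu},
$$
$$
\tilde h=\frac{XY+\mu}{X+Y},\qquad \tilde m=\frac{X^2Y+2\mu X+\mu Y}{X^2+2XY+\mu}.
$$
The average of $m$ over $\eta$ is $\tilde m$. Hence $h_1=\tilde h_1$ and $E\equiv\tilde E$, although $|\mathrm{Re}\,b|=(0,0,1,0)$ and $|\mathrm{Re}\,\tilde b|=(0,0,0,1)$. For $T>4$, prefix both processes with $T-4$ zeros. In particular, the assumption on the lengths in Theorem~\ref{T1} cannot be omitted.

\medskip
\textsc{Example 2.} Nor can the countability of the tree be omitted there. Take $T=4$, arbitrary lengths, and $b=0$ on the first three tiers. Let the second tier be a continuum of edges indexed by the points $p=(p_1,p_2,p_3)$ with $p_k>0$ and $p_0:=1-p_1-p_2-p_3>0$. The sum in $h_1$ becomes an integral against a probability density $f(p)$. Let the edge $p$ be followed by four edges with probabilities $p_0,\ldots,p_3$. After these, $b=\pm1$ with the respective means $s_k=0,\frac12,\frac13,\frac14$.

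By (\ref{3}), the functions $m^{(k)}$ of the third tier are the values at $s_k$ of one linear-fractional function. So for $u_k:=m^{(k)}-m^{(0)}$ the quantity $1/u_k$ is affine in $1/s_k$, $k=1,2,3$, and
$$
Q(u):=u_1u_2+u_2u_3-2u_1u_3=0\quad\text{for all }\mu.
$$
The function $m$ of the edge $p$ depends on $p$ only through $p\cdot u$, so it is annihilated by the differential operator $Q(\partial_p)$. Therefore the constant density $f$ and the density $f+Q(\partial_p)\varphi$, with a small nonzero test function $\varphi$, give the same $E$. Different $p$ have different types, so the two trees are not equivalent. They have the same law of $b$ and differ in what is known about it in advance.

\begin{remark}
Two questions about unit lengths remain open. First, we do not know whether Theorem~\ref{T2} has any actual exceptions. Example~1 does not provide one, since some of its states have equal $|\mathrm{Re}\,\theta_l|$. In particular, the theorem does not say whether a dependent process can imitate an independent identically distributed one. Second, Theorems~\ref{T2} and~\ref{T3} are proved only for finite trees.

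If the values of $b$ on tiers $2,\ldots,T$ are known in advance to be independent and identically distributed, as in the basic model of \cite{But3}, the law of $|\mathrm{Re}\,b|$ is easily recovered for any lengths and countably many states. Indeed, by (\ref{4}), $h_1$ has the same asymptotic series as $\beta_1+\sum p_\nu\kappa_\nu$, and this series gives all moments of $q_\nu$. The theorems above are needed to recover the dependence between different times.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Kras} N.\,N.~Krasovskii, \emph{Theory of Control of Motion}, Nauka, Moscow, 1968 (in Russian).

\bibitem{Skub} A.\,L.~Skubachevskii, On the problem of damping a control system with aftereffect, \emph{Dokl. Akad. Nauk} \textbf{335} (1994), 157--160.

\bibitem{But1} S.\,A.~Buterin, On damping a control system with global aftereffect on quantum graphs. Stochastic interpretation, arXiv:2308.00496.

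\bibitem{But2} S.\,A.~Buterin, On damping a control system of arbitrary order with global aftereffect on a tree, arXiv:2312.17592.

\bibitem{But3} S.\,A.~Buterin, On a control system on an infinite temporal tree, arXiv:2410.12044.

\bibitem{Bel} M.\,I.~Belishev, Boundary spectral inverse problem on a class of graphs (trees) by the BC method, \emph{Inverse Problems} \textbf{20} (2004), 647--672.

\bibitem{BW} B.\,M.~Brown, R.~Weikard, A Borg--Levinson theorem for trees, \emph{Proc. R. Soc. A} \textbf{461} (2005), 3231--3243.

\bibitem{Yur} V.\,A.~Yurko, Inverse spectral problems for Sturm--Liouville operators on graphs, \emph{Inverse Problems} \textbf{21} (2005), 1075--1086.

\bibitem{GS} B.~Gutkin, U.~Smilansky, Can one hear the shape of a graph?, \emph{J. Phys. A} \textbf{34} (2001), 6061--6068.

\bibitem{KN} P.~Kurasov, M.~Nowaczyk, Inverse spectral problem for quantum graphs, \emph{J. Phys. A} \textbf{38} (2005), 4901--4915.

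\bibitem{Piv} V.~Pivovarchik, Recovering the shape of a quantum tree by two spectra, arXiv:2301.05939.

\bibitem{PP} M.-E.~Pistol, V.~Pivovarchik, Cospectral trees indistinguishable by scattering, arXiv:2408.01995.

\bibitem{Car} C.\,I.~C\^arstea, A note on several inverse problems with generally random coefficients, arXiv:2605.20004.

\bibitem{Pfl} G.\,Ch.~Pflug, Version-independence and nested distributions in multistage stochastic optimization, \emph{SIAM J. Optim.} \textbf{20} (2009), 1406--1420.

\bibitem{Ax} J.~Ax, On Schanuel's conjectures, \emph{Ann. of Math.} \textbf{93} (1971), 252--268.

\bibitem{Alon} L.~Alon, Generic Laplace eigenfunctions on metric graphs, arXiv:2203.16111.

\bibitem{Noe} E.~Noether, Ein algebraisches Kriterium f\"ur absolute Irreduzibilit\"at, \emph{Math. Ann.} \textbf{85} (1922), 26--33.

\end{thebibliography}

\end{document}
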